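\documentclass[conference]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\uC}{\underline{C}}
\newcommand{\Ber}{\mathrm{Ber}}

\begin{document}
\sloppy
\title{Exact conditions for simultaneous capacity under OR interference, for a range of direct links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Padakandla and Pradhan used ternary coset codes to give a sufficient condition for three users to reach their point-to-point capacities simultaneously when one receiver is disturbed by the logical OR of the other two inputs. We give a \textit{necessary and sufficient} condition on an explicit set of parameters with non-empty interior. Three inequalities define the set. They require, in particular, that the interferers' own links be clean enough and sufficiently unequal. On this set the ternary condition is strictly too strong, and the exact threshold is reached by lifting one input to a geometric random variable. The converse holds for all codes. For identical links with cost constraint $\tau$, we show that the ternary threshold can always be raised, but by at most $\tau^{2}$ bits when the first two inequalities hold. On a second explicit set, iid codes reach the three capacities whenever any code does. The results hold for the $3-$to$-1$ interference channel with any non-degenerate binary channel to the disturbed receiver, and for the $3-$user broadcast channel of Padakandla and Pradhan.
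\end{abstract}

\section{Introduction and Preliminaries}
\label{Sec:Intro}

Since the work of K\"orner and Marton \cite{KM79}, it has been known that codebooks with a shared algebraic structure can outperform independent iid codebooks. On additive interference channels, such structure lets a receiver decode the sum of the interfering codewords without decoding the summands \cite{BPT,SJVJ}. Padakandla and Pradhan \cite{PP15}, with proofs in \cite{PSP,PPBC}, showed that the gain survives when the interference is not additive. In their $3-$to$-1$ interference channel (IC) and $3-$user broadcast channel ($3-$BC), receiver (Rx) $1$ is disturbed by $X_{2}\vee X_{3}$. They recover this OR from a ternary sum and obtain a condition under which all three users attain their point-to-point (PTP) capacities. For some parameters that meet it, the known iid techniques fail.

Their result compares two coding techniques, and leaves open what the best code can do. The related converses known to us do not answer this. Those in \cite{BEK} and the matching bounds in \cite{SLK} concern specified random ensembles. The recent separation for quantum broadcast channels \cite{BP26} is again from a class of iid schemes. Shirani and Pradhan \cite{SP16} treat arbitrary codes, but for finite field addition with uniform interfering inputs. The optimality results in \cite{NW20,TW26} concern the modulo sum of iid sources, whereas codewords are not iid and may be designed jointly.

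In this article we determine the exact condition on a range of parameters. Our contributions are three. Firstly, we lift one input to a geometric random variable and leave the other binary. When the interferers' links are sufficiently unequal, this strictly improves on the ternary sum. Secondly, under two explicit inequalities, we prove a converse for all codes that matches this scheme (Theorem \ref{Thm:Main}). For identical links, the case evaluated in \cite{PP15}, we strictly improve \cite[Props. 2, 3 and 5]{PP15} and, under the same two inequalities, locate the threshold to within $\tau^{2}$ bits. We do not close that gap. Thirdly, we identify a second range in which no code improves on iid codes for this purpose. Section \ref{Sec:IC} treats the IC and section \ref{Sec:BC} the $3-$BC. The appendices contain the proofs.

We rely on several earlier ideas. Our achievability results evaluate the coset code region of \cite{PSP} at new test channels. Embedding a function in a group sum goes back to \cite{KP11}, and randomized embeddings of OR also appear in cryptography \cite{HIKR}. The converse uses the near-iid outputs of good codes \cite{SV97} and the channel comparison arguments of \cite{KM77}. Following Polyanskiy and Wu \cite{PW16}, it passes from divergence to entropy through Marton's inequality \cite{Mar86}. That a user at full rate forces the interference to be decodable is known for certain two-user corner points \cite{PW16,BPS}. Our version follows the converse in \cite{GP80} and the rate loss reasoning of \cite{PP15}. The additional step is a random thinning, which turns an arbitrary capacity achieving codeword into nearly iid noise without weakening the bound.

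Logarithms are to base $2$. We write $h_{b}$ for binary entropy, $d(\cdot\|\cdot)$ for binary divergence, $a*b=a(1-b)+(1-a)b$, and $\Ber(p)$ for the Bernoulli law. BSC$(\delta)$ is the binary symmetric channel with cross over probability $\delta$. Bold letters are sequences of length $n$, on which $\vee,\wedge,\neg$ act letter by letter. A rate triple is achievable if codes with independent uniform messages $M_{1},M_{2},M_{3}$ approach it with vanishing average error probability and average costs at most $\tau_{j}+o(1)$. The set of achievable triples is closed.

\section{$3-$user interference channels}
\label{Sec:IC}

\subsection{$3-$to$-1$ Channels with Unequal Direct Links}
\label{SubSec:Unequal}

The following family contains \cite[Exs. 1 and 2]{PP15}.

\begin{example}
\label{Ex:IC}
All inputs and outputs are binary, and input $j$ has average Hamming cost at most $\tau_{j}\in(0,\frac12)$. For $j=2,3$, Rx $j$ observes $X_{j}$ through a BSC$(\delta_{j})$ with $\delta_{j}\in(0,\frac12)$. We call these the direct links. Rx $1$ observes the output of a channel $W(y_{1}|x_{1},s)$, where $S=X_{2}\vee X_{3}$. We assume $W$ is \textit{non-degenerate}: the $2\times2$ matrices $W(\cdot|\cdot,0)$ and $W(\cdot|\cdot,1)$ are distinct, non-singular and have positive entries. In the \textit{additive case}, $Y_{1}=X_{1}\oplus S\oplus N_{1}$ with $N_{1}\sim\Ber(\delta_{1})$ and $\delta_{1}\in(0,\frac12)$.
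\end{example}

Single-letter quantities are evaluated with independent inputs $X_{2}\sim\Ber(\tau_{2})$, $X_{3}\sim\Ber(\tau_{3})$ and $X_{1}\sim P_{1}$. Here $P_{1}$ maximizes $I(X_{1};Y_{1}|S)$ subject to $P_{1}(1)\le\tau_{1}$. It is unique by strict concavity, and has full support. As in \cite{PP15}, the triple of PTP capacities is $\uC=(C_{1},C_{2},C_{3})$, where
\[
C_{1}=I(X_{1};Y_{1}|S),\quad C_{j}=h_{b}(\tau_{j}*\delta_{j})-h_{b}(\delta_{j}),\ j=2,3.
\]
For $j=2,3$, let $r_{j}=H(X_{j}|Y_{j})=h_{b}(\tau_{j})-C_{j}$.

Let $\Sigma=X_{2}+X_{3}\in\{0,1,2\}$. The ternary scheme of \cite{PP15} achieves $\uC$ if
\begin{equation}
\label{Eqn:Ternary}
H(S|Y_{1})\le\min\{r_{2},r_{3}\}-H(\Sigma|S).
\end{equation}
The last term is the price of decoding more than the OR.

Can this price be reduced? Let user $2$ encode a geometric variable $G$, with $P(G=k)=(1-\tau_{2})\tau_{2}^{k}$ for $k\ge0$, and transmit $X_{2}=1_{\{G>0\}}$. The integer sum $Z=G+X_{3}$ determines $S=1_{\{Z>0\}}$. The geometric law is memoryless, so given $S=1$, the variable $Z-1$ has the law of $G$ for either value of $X_{3}$. Thus $Z$, unlike $\Sigma$, reveals no more about $X_{3}$ than $S$ does. This eases the constraint on user $2$. User $3$ pays for the added randomness, whose entropy is
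\[
\omega=H(G|X_{2})=\frac{\tau_{2}h_{b}(\tau_{2})}{1-\tau_{2}}.
\]

\begin{prop}
\label{Prop:Ach}
In Ex. \ref{Ex:IC}, $\uC$ is achievable using coset codes if
\begin{equation}
\label{Eqn:Geo}
H(S|Y_{1})\le\min\{r_{2},\,r_{3}-\omega\}-\tau_{3}h_{b}(\tau_{2}).
\end{equation}
\end{prop}

The proof is in appendix \ref{App:Ach}. Could some other code do better? We shall see that Rx $1$ must essentially recover the sequence $\bS$, so that $H(\bS)\le nI(S;Y_{1})+o(n)$. The task is to bound $H(\bS)$ from below for an arbitrary pair of codebooks. We cannot treat user $2$'s codeword as iid noise for user $3$, because the codebooks may be matched to each other. However, if enough of its ones are deleted at random, the remaining ones do behave as iid noise. The same is true of its zeros. The amounts of deletion required are given by
\[
a_{j}=2^{-d(\delta_{j}\|\tau_{j}*\delta_{j})},\qquad b_{j}=2^{-d(1-\delta_{j}\|\tau_{j}*\delta_{j})}.
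\]
It suffices to thin the ones of user $j$ to density $1-a_{j}$, or its zeros to density $1-b_{j}$.

One more parameter is needed. Let $Q(y|s)=\sum_{x}P_{1}(x)W(y|x,s)$. Let $\xi$ be the largest number such that $H(S'|Y')\ge\xi H(S')$ for every binary input $S'$ to $Q$, with output $Y'$. In the additive case $\xi=h_{b}(\tau_{1}*\delta_{1})$, by lemma \ref{Lem:Erasure}. Our three inequalities are
\begin{align}
&b_{3}\le1-(1-\tau_{3})a_{2},\label{Eqn:C1}\\
&b_{3}\le h_{b}(\delta_{2})\quad\mbox{or}\quad b_{3}<\tau_{3}+(1-\tau_{3})\xi,\label{Eqn:C2}\\
&r_{3}\ge r_{2}+\omega.\label{Eqn:C3}
\end{align}

\begin{prop}
\label{Prop:Conv}
Consider Ex. \ref{Ex:IC} under (\ref{Eqn:C1}) and (\ref{Eqn:C2}). If $\uC$ is achievable by any codes, then $H(S|Y_{1})\le r_{2}-\tau_{3}h_{b}(\tau_{2})$.
\end{prop}

The proof occupies appendices \ref{App:Good}--\ref{App:Conv}. Under (\ref{Eqn:C3}) the minimum in (\ref{Eqn:Geo}) equals $r_{2}$, and the two propositions give our main result.

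\begin{thm}
\label{Thm:Main}
Consider Ex. \ref{Ex:IC} under (\ref{Eqn:C1})--(\ref{Eqn:C3}). Then $\uC$ is achievable if and only if
\begin{equation}
\label{Eqn:Exact}
C_{2}+H(S|Y_{1})\le(1-\tau_{3})h_{b}(\tau_{2}),
\end{equation}
and in that case it is achievable using coset codes.
\end{thm}

Users $2$ and $3$ may be interchanged. Since $\tau_{3}h_{b}(\tau_{2})=H(\Sigma|S,X_{3})$, the bound that (\ref{Eqn:Exact}) places on $H(S|Y_{1})$ exceeds that in (\ref{Eqn:Ternary}) by $I(X_{3};\Sigma|S)>0$.

For an instance, take $\tau_{2}=\tau_{3}=0.05$, $\delta_{2}=0.01$ and $\delta_{3}=0.018$. To four decimals,
\begin{gather*}
b_{3}=0.0760,\quad 1-(1-\tau_{3})a_{2}=0.0804,\\
h_{b}(\delta_{2})=0.0808,\quad \omega=0.0151,\\
r_{2}=0.0437,\quad r_{3}=0.0649.
\end{gather*}
So (\ref{Eqn:C1})--(\ref{Eqn:C3}) hold for every non-degenerate $W$. The exact threshold for $H(S|Y_{1})$ is $0.0294$, while the ternary threshold is $0.0270$. Decoding both interfering codewords is impossible, since $C_{2}+C_{3}=0.4642$ exceeds $H(S)=0.4610$. In the additive case with $\delta_{1}=0.002$, the choice $\tau_{1}=0.002$ gives $H(S|Y_{1})=0.0273$, so $\uC$ is achievable although (\ref{Eqn:Ternary}) fails. The choice $\tau_{1}=0.003$ gives $0.0326$, and no code achieves $\uC$.

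The inequalities take a simple form for small costs. Let $\tau_{2}=\tau_{3}=\tau\to0$ and $\delta_{j}=d_{j}\tau$, with $d_{2},d_{3}>0$ fixed. Expanding the definitions gives
\begin{align*}
a_{j}&=1-\tau\left[1-d_{j}\ln(1+1/d_{j})\right]+o(\tau),\\
b_{j}&=(1+d_{j})\tau+o(\tau),\qquad r_{j}=g(d_{j})\tau+o(\tau),
\end{align*}
where $g(x)=(1+x)\log(1+x)-x\log x$ is strictly increasing. Also $\omega=o(\tau)$ and $h_{b}(\delta_{2})/\tau\to\infty$. Hence, if
\begin{equation}
\label{Eqn:Sparse}
d_{3}+d_{2}\ln(1+1/d_{2})<1,
\end{equation}
then (\ref{Eqn:C1}) and (\ref{Eqn:C2}) hold for all small $\tau$ and every $W$. If moreover $d_{2}<d_{3}$, so does (\ref{Eqn:C3}).

\subsection{$3-$to$-1$ Channels with Identical Direct Links}

Now let $\tau_{2}=\tau_{3}=\tau$ and $\delta_{2}=\delta_{3}=\delta$, so that (\ref{Eqn:C3}) fails. Condition (\ref{Eqn:Ternary}) becomes $C_{2}\le\theta$, where
\[
\theta=h_{b}(\tau)-H(\Sigma)+I(S;Y_{1}).
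\]
This is the achievability condition of \cite[Props. 2 and 3]{PP15}. The geometric lift no longer helps, but a rarely used third symbol at both encoders does.

\begin{prop}
\label{Prop:Sym}
For every $\tau\in(0,\frac12)$ there is an $\epsilon(\tau)>0$ such that the following hold in Ex. \ref{Ex:IC} with identical direct links.
\begin{enumerate}
\item[(i)] If $C_{2}\le\theta+\epsilon(\tau)$, then $\uC$ is achievable using coset codes over the field of order $5$.
\item[(ii)] If (\ref{Eqn:C1}) and (\ref{Eqn:C2}) hold and $C_{2}>\theta+\tau^{2}$, then $\uC$ is not achievable by any codes.
\end{enumerate}
\end{prop}

The two parts are proved in appendices \ref{App:Ach} and \ref{App:Conv}. By (\ref{Eqn:Sparse}), part (ii) applies to $\delta=d\tau$ for each fixed $d\in(0,0.46]$ and all small $\tau$. There the threshold for $H(S|Y_{1})$ is of order $\tau$, so it is determined up to a relative error $O(\tau)$. Part (ii) also applies at $\tau=0.15$, $\delta=0.035$. At the point $\tau=0.15$, $\delta=0.067$ used in \cite{PP15}, inequality (\ref{Eqn:C1}) fails and we have only part (i).

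\subsection{$3-$to$-1$ Channels on Which iid Codes Suffice}

What happens if user $3$'s link is much noisier? Its codeword can then be read from $\bS$, however the two codebooks are chosen. Rx $1$ is forced to recover both codewords, and the limitation that \cite[Prop. 1]{PP15} establishes for iid codes applies to all codes.

\begin{prop}
\label{Prop:Iid}
Consider Ex. \ref{Ex:IC} under (\ref{Eqn:C2}) and $b_{2}\le\delta_{3}/(1-\delta_{3})$. Then $\uC$ is achievable if and only if
\begin{gather*}
C_{2}\le I(X_{2};Y_{1}|X_{3}),\qquad C_{3}\le I(X_{3};Y_{1}|X_{2}),\\
C_{2}+C_{3}\le I(S;Y_{1}),
\end{gather*}
and in that case it is achievable using iid codes.
\end{prop}

The proof is in appendix \ref{App:Conv}. In the scaling of section \ref{SubSec:Unequal}, the hypotheses hold for all small $\tau$ if $d_{3}>1+d_{2}$.

\section{$3-$user broadcast channel}
\label{Sec:BC}

Suppose next that one transmitter chooses all three inputs. With identical direct links, the following is \cite[Ex. 4]{PP15}.

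\begin{example}
\label{Ex:BC}
The transition probabilities and the three cost constraints are those of Ex. \ref{Ex:IC} in the additive case. Each of $\bX_{1},\bX_{2},\bX_{3}$ may depend on all three messages. The triple $\uC$ and all single-letter quantities are as before.
\end{example}

Does this freedom change the thresholds? The transmitter can correlate $\bX_{2}$ with $\bX_{3}$, and it can precode $\bX_{1}$ against $\bS$. Lemma \ref{Lem:Good} shows that at the rates $C_{2},C_{3}$ the two sequences share only $o(n)$ bits. Lemma \ref{Lem:Decode} shows that at the rate $C_{1}$, no precoder relieves Rx $1$ of recovering $\bS$.

\begin{prop}
\label{Prop:BC}
Theorem \ref{Thm:Main} and propositions \ref{Prop:Ach}--\ref{Prop:Iid} hold for Ex. \ref{Ex:BC}, each under its stated hypotheses.
\end{prop}

Every IC code is a $3-$BC code, which gives the achievability statements. Appendices \ref{App:Good}--\ref{App:Conv} prove the converses for both examples together. In particular, the numerical thresholds of section \ref{SubSec:Unequal} carry over to the $3-$BC.

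\appendices

\section{Achievability}
\label{App:Ach}

We use the following case of \cite[Defn. 5, Thm. 2]{PSP}. Let $U_{2},U_{3}$ take values in a finite field and let $Z$ be their sum. Let $X_{1},U_{2},U_{3}$ be independent, let $X_{j}$ be a function of $U_{j}$ for $j=2,3$, and suppose the cost constraints are met. Put $\Delta_{j}=H(U_{j})-H(Z|Y_{1})$. Then coset codes achieve every non-negative triple such that, for $j=2,3$,
\begin{gather*}
R_{1}<\min\{0,\Delta_{2},\Delta_{3}\}+I(X_{1};Z,Y_{1}),\\
R_{j}<I(X_{j};Y_{j}),\quad R_{1}+R_{j}<I(X_{1};Z,Y_{1})+\Delta_{j}.
\end{gather*}

Suppose the inputs have the laws fixed in section \ref{Sec:IC} and $Z$ determines $S$. Then $I(X_{1};Z,Y_{1})=C_{1}$ and $H(Z|Y_{1})=H(Z|S)+H(S|Y_{1})$. If $\Delta_{2},\Delta_{3}>0$, taking the closure shows that
\begin{equation}
\label{Eqn:PCC}
\left(C_{1},\min\{C_{2},\Delta_{2}\},\min\{C_{3},\Delta_{3}\}\right)\mbox{ is achievable.}
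\end{equation}

\begin{IEEEproof}[Proof of proposition \ref{Prop:Ach}]
For $L\ge1$, take $U_{2}=\min\{G,L\}$ and $U_{3}=X_{3}$ in a prime field of order greater than $L+1$. The field sum equals the integer sum, so it determines $S$. As $L\to\infty$,
\[
H(U_{2})\to H(G)=\frac{h_{b}(\tau_{2})}{1-\tau_{2}}=h_{b}(\tau_{2})+\omega.
\]
The law of $Z$ agrees with that of $G+X_{3}$ below $L$, and has two further atoms of vanishing mass. Given $S=1$, the variable $G+X_{3}-1$ has the law of $G$. Therefore
\[
H(Z|S)\to\left(\tau_{2}+\tau_{3}(1-\tau_{2})\right)H(G)=\omega+\tau_{3}h_{b}(\tau_{2}).
\]
It follows that
\begin{align*}
\Delta_{2}-C_{2}&\to r_{2}-\tau_{3}h_{b}(\tau_{2})-H(S|Y_{1}),\\
\Delta_{3}-C_{3}&\to r_{3}-\omega-\tau_{3}h_{b}(\tau_{2})-H(S|Y_{1}).
\end{align*}
Both limits are non-negative under (\ref{Eqn:Geo}), so the triples in (\ref{Eqn:PCC}) converge to $\uC$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of proposition \ref{Prop:Sym}(i)]
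In the field of order $5$, let each $U_{j}$ equal $0,1,2$ with probabilities $1-\tau,\tau-t,t$. Put $X_{j}=1_{\{U_{j}\ne0\}}$, so that $S=1_{\{Z\ne0\}}$. As $t\downarrow0$,
\[
H(U_{j})=h_{b}(\tau)+t\log\tfrac1t+O(t).
\]
We have $P(Z=3)=2(\tau-t)t$ and $P(Z=4)=t^{2}$. The other three probabilities are within $O(t)$ of those of $\Sigma$, which are positive. Hence $H(Z)=H(\Sigma)+2\tau t\log\frac1t+O(t)$. Since $H(Z|Y_{1})=H(Z)-I(S;Y_{1})$,
\[
\Delta_{j}-\theta=(1-2\tau)\,t\log\tfrac1t+O(t).
\]
This difference depends only on $\tau$ and $t$, and is positive for small $t$. Fix such a $t$, call the difference $\epsilon(\tau)$, and apply (\ref{Eqn:PCC}).
\end{IEEEproof}

\section{Properties of capacity achieving codes}
\label{App:Good}

From here on, fix a sequence of codes that achieves $\uC$ in Ex. \ref{Ex:IC} or Ex. \ref{Ex:BC}. Write $\bA=\bX_{2}$, $\bB=\bX_{3}$, $\bS=\bA\vee\bB$ and $Q_{j}=\Ber(\tau_{j}*\delta_{j})$ for $j=2,3$. The three channels act independently given the inputs. By Fano's inequality, $H(M_{j}|\bY_{j})=o(n)$ and $I(M_{j};\bY_{j})\ge nC_{j}-o(n)$ for all three users.

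\begin{lemma}
\label{Lem:Good}
For $j=2,3$, we have $H(\bX_{j})\ge nC_{j}-o(n)$, and each of
\[
D(P_{\bY_{j}}\|Q_{j}^{n}),\quad H(\bX_{j}|\bY_{j}),\quad I(\bA;\bB),\quad I(M_{1};\bS)
\]
is $o(n)$. Moreover, for every continuous function $\phi$ on the pmfs on $\{0,1\}^{2}$,
\begin{equation}
\label{Eqn:Letters}
\textstyle\sum_{i}\phi(P_{A_{i}B_{i}})=n\phi(P_{X_{2}X_{3}})+o(n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Since $\tau_{j}<\frac12$, we have $b_{j}\le a_{j}$. The cost constraint then gives
\begin{align*}
&I(M_{j};\bY_{j})+I(\bX_{j};\bY_{j}|M_{j})+D(P_{\bY_{j}}\|Q_{j}^{n})\\
&\quad=\sum_{i}\left[P(X_{ji}=0)\log\tfrac{1}{a_{j}}+P(X_{ji}=1)\log\tfrac{1}{b_{j}}\right]\\
&\quad\le nC_{j}+o(n).
\end{align*}
So the second and third terms on the left are $o(n)$. Mrs.\ Gerber's lemma \cite{WZ73} states that
\[
H(\bY_{j}|M_{j})\ge nh_{b}\left(\delta_{j}*h_{b}^{-1}(H(\bX_{j}|M_{j})/n)\right).
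\]
The left side is $nh_{b}(\delta_{j})+o(n)$, so $H(\bX_{j}|M_{j})=o(n)$. With Fano's inequality, this bounds $H(\bX_{j}|\bY_{j})$. The messages are independent, so both $I(\bA;\bB)$ and $I(M_{1};\bS)$ are at most $H(\bA|M_{2})+H(\bB|M_{3})$. Also $H(\bX_{j})\ge I(M_{j};\bY_{j})$.

Finally, $I(\bY_{2};\bY_{3})\le I(\bA;\bB)$ yields
\[
\sum_{i}D(P_{Y_{2i}Y_{3i}}\|Q_{2}Q_{3})\le D(P_{\bY_{2}\bY_{3}}\|Q_{2}^{n}Q_{3}^{n})=o(n).
\]
Pinsker's inequality and the invertibility of the two BSC matrices give $\sum_{i}\|P_{A_{i}B_{i}}-P_{X_{2}X_{3}}\|_{1}=o(n)$. Now (\ref{Eqn:Letters}) follows from the uniform continuity of $\phi$.
\end{IEEEproof}

\begin{lemma}
\label{Lem:Couple}
Let $\bG,\bZ$ be binary sequences with $D(P_{\bZ|\bG}\|\Pi_{\bG}|P_{\bG})=o(n)$, where each $\Pi_{\mathbf{g}}$ is a product measure. Let $\tilde\bZ$ have conditional law $\Pi_{\bG}$ given $\bG$. Replacing $\bZ$ by $\tilde\bZ$ changes by $o(n)$ every entropy, conditional entropy and mutual information of sequences computed letter by letter from $(\bG,\bZ)$.
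\end{lemma}

\begin{IEEEproof}
Marton's inequality \cite{Mar86} couples any law $\nu$ with a product measure $\Pi$ at expected Hamming distance at most $\sqrt{(n\ln2)D(\nu\|\Pi)/2}$. Apply it for each value of $\bG$. By Jensen's inequality, $\bZ$ and $\tilde\bZ$ then differ in $o(n)$ places on average. So do the two versions of any sequence computed letter by letter. By Fano's inequality applied to each letter, either version has entropy $o(n)$ given the other. Their entropies thus differ by $o(n)$. The other quantities are sums and differences of such entropies.
\end{IEEEproof}

Let $\bK$ be iid $\Ber(q)$ and independent of everything else. We call $\bX_{j}\wedge\bK$ a \textit{thinning of the ones} of $\bX_{j}$ to density $q\tau_{j}$. We call $\neg\bX_{j}\wedge\bK$ a \textit{thinning of the zeros} to density $q(1-\tau_{j})$. Data processing gives $1-a_{j}\le\tau_{j}$ and $1-b_{j}\le1-\tau_{j}$, so all densities in the next lemma are attainable.

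\begin{lemma}
\label{Lem:Thin}
Let $\{j,k\}=\{2,3\}$. Let $\bE$ be a thinning of the ones of $\bX_{j}$ to density $e\le1-a_{j}$, or of its zeros to density $e\le1-b_{j}$. Then
\[
D(P_{\bE|\bX_{k}}\|\Ber(e)^{n}|P_{\bX_{k}})=o(n).
\]
In particular, $D(P_{\bE}\|\Ber(e)^{n})=o(n)$.
\end{lemma}

\begin{IEEEproof}
Let $\delta=\delta_{j}$. Put $\pi=\tau_{j}$ in the first case and $\pi=1-\tau_{j}$ in the second, so that $e=q\pi$. We may assume $q>0$. We first show that
\begin{equation}
\label{Eqn:F}
F(p):=d(p*\delta\|\pi*\delta)-d(qp\|q\pi)\ge0,\quad p\in[0,1].
\end{equation}
In both cases, the bound on $e$ says exactly that $F(0)\ge0$. Also $F(\pi)=F'(\pi)=0$. With $c=\delta(1-\delta)/(1-2\delta)^{2}$,
\[
(\ln2)F''(p)=\frac{1}{p(1-p)+c}-\frac{q}{p(1-qp)}.
\]
This has the sign of $p(1-q)-qc$, which is non-decreasing in $p$. If it were negative throughout $(0,\pi)$, strict concavity would give $F(0)<0$. So there is a $p_{0}\in(0,\pi)$ such that $F$ is concave on $[0,p_{0}]$ and convex on $[p_{0},1]$. On the latter interval $F\ge0$, because of the double zero at $\pi$. On the former $F\ge0$, because this holds at both endpoints. This proves (\ref{Eqn:F}).

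Now let an input sequence have an arbitrary law. Pass each letter through either the BSC or the thinning. Compare the output law with the product of the corresponding references, $Q_{j}$ or $\Ber(e)$. By the chain rule with letter $i$ last, the divergence is a term that does not involve output $i$, plus an average of $d(p*\delta\|\pi*\delta)$ or of $d(qp\|q\pi)$. Here $p$ is the posterior probability, given the other outputs, that input $i$ is the symbol being thinned. By (\ref{Eqn:F}), switching letter $i$ from the BSC to the thinning cannot increase the divergence.

Switch all $n$ letters, conditionally on each value of $\bX_{k}$. The divergence in the lemma is then at most
\[
D(P_{\bY_{j}|\bX_{k}}\|Q_{j}^{n}|P_{\bX_{k}})=D(P_{\bY_{j}}\|Q_{j}^{n})+I(\bX_{k};\bY_{j}),
\]
which is $o(n)$ by lemma \ref{Lem:Good}. The last assertion follows by convexity.
\end{IEEEproof}

We shall twice use the telescoping identity
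\begin{multline}
\label{Eqn:Tele}
I(M;\bY)-I(M;\bZ)\\=\sum_{i}\left[I(M;Y_{i}|V_{i})-I(M;Z_{i}|V_{i})\right],
\end{multline}
where $V_{i}=(Y^{i-1},Z_{i+1}^{n})$. The next lemma is standard \cite{KM77,Nair10}.

\begin{lemma}
\label{Lem:Erasure}
Suppose a binary-input channel satisfies $H(X|Y)\ge\varepsilon H(X)$ for every input law. Let $\bY$ be its memoryless output for an arbitrary input $\bX$, and let $\bK$ be iid $\Ber(1-\varepsilon)$ and independent of $\bX$. Then $H(\bX|\bK,\bX\wedge\bK)\le H(\bX|\bY)$. For a BSC$(\delta)$, the largest admissible $\varepsilon$ is $h_{b}(\delta)$.
\end{lemma}

\begin{IEEEproof}
Take $\bK$ independent of $(\bX,\bY)$, and apply (\ref{Eqn:Tele}) with $M=\bX$ and $Z_{i}=(K_{i},X_{i}\wedge K_{i})$. The $i$th term is $\varepsilon H(X_{i}|V_{i})-H(X_{i}|Y_{i},V_{i})\le0$. For the BSC, the convexity of $u\mapsto h_{b}(\delta*h_{b}^{-1}(u))$ \cite{WZ73} gives $h_{b}(p*\delta)\le h_{b}(\delta)+(1-h_{b}(\delta))h_{b}(p)$. This is $H(X|Y)\ge h_{b}(\delta)H(X)$, with equality at $p=\frac12$.
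\end{IEEEproof}

\section{The interference must be decodable}
\label{App:Decode}

\begin{lemma}
\label{Lem:Decode}
Let $\tilde\bY$ be the output of the memoryless channel $Q$ with input $\bS$. Then $H(\bS|\tilde\bY)=o(n)$. Consequently,
\begin{equation}
\label{Eqn:Upper}
H(\bS)\le nI(S;Y_{1})+o(n).
\end{equation}
\end{lemma}

\begin{IEEEproof}
\textit{Step 1: single-letter reduction.} Let $J$ be an independent uniform time index. Let $\hat X,\hat S,\hat Y$ be the $J$th letters of $\bX_{1},\bS,\bY_{1}$, and let $V=(J,Y_{11},\dots,Y_{1,J-1},S_{J+1}^{n})$. Lemma \ref{Lem:Good}, identity (\ref{Eqn:Tele}) and the Markov chain $(M_{1},V)-(\hat X,\hat S)-\hat Y$ give
\begin{align}
C_{1}-o(1)&\le\tfrac1n\left[I(M_{1};\bY_{1})-I(M_{1};\bS)\right]\nonumber\\
&=I(M_{1};\hat Y|\hat S,V)-I(M_{1};\hat S|\hat Y,V)\nonumber\\
&=I(\hat X;\hat Y|\hat S)-I(V;\hat Y|\hat S)\nonumber\\
&\quad-I(\hat X;\hat Y|M_{1},\hat S,V)-I(M_{1};\hat S|\hat Y,V).\label{Eqn:Loss}
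\end{align}

By (\ref{Eqn:Letters}), every limit point of the law of $(\hat X,\hat S)$ has second marginal $P_{S}$. It also has $P(\hat X=1)\le\tau_{1}$. For the IC it is a product law, because $X_{1i}$ and $S_{i}$ are independent and $\sum_{i}\|P_{S_{i}}-P_{S}\|_{1}=o(n)$. Among these laws, $P_{1}P_{S}$ is the unique maximizer of $I(\hat X;\hat Y|\hat S)$. For the IC this is the definition of $P_{1}$. For the $3-$BC it holds because $h_{b}(p*\delta_{1})$ is strictly concave in $p$ and increasing on $[0,\frac12]$. Hence the law of $(\hat X,\hat S)$ converges to $P_{1}P_{S}$, and the three subtracted terms in (\ref{Eqn:Loss}) tend to zero.

For a law $\mu$ of $(M,\hat X,\hat S)$, with $\hat Y$ generated by $W$, define
\begin{multline*}
\Phi(\mu)=D(P_{\hat Y|\hat S}\|Q|P_{\hat S})\\+I(\hat X;\hat Y|M,\hat S)+I(M;\hat S|\hat Y).
\end{multline*}
Let $\mu_{v}$ be the law of $(M_{1},\hat X,\hat S)$ given $V=v$. What we have shown implies $\mathbb{E}\,\Phi(\mu_{V})\to0$. For the IC, $\hat X$ is a function of $M_{1}$ under $\mu_{v}$, and in that case we consider only laws $\mu$ with this property.

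\textit{Step 2: $\Phi(\mu)=0$ implies $H_{\mu}(\hat S)=0$.} Suppose $\Phi(\mu)=0$ and both values of $\hat S$ occur. The first term and the non-singularity of $W(\cdot|\cdot,s)$ show that $\hat X\sim P_{1}$ given either value of $\hat S$. The third term shows that $\mu(m|y,s)$ does not depend on $s$.

For the IC, $\mu(x|y,s)=P_{1}(x)W(y|x,s)/Q(y|s)$ then does not depend on $s$ either. So $W(y|x,0)=c_{y}W(y|x,1)$ for some constants $c_{y}$. Summing over $y$ gives $\sum_{y}(c_{y}-1)W(y|x,1)=0$ for both $x$. Non-singularity forces $c_{0}=c_{1}=1$, contradicting the distinctness of the two matrices.

For the $3-$BC, the second term shows that $\hat X$ is a function of $(M,\hat S)$. Choose an $m$ that occurs with $\hat S=0$ and $\hat X=1$. Put $\eta=\tau_{1}*\delta_{1}$, $u=(1-\delta_{1})/\delta_{1}>1$ and $w=(1-\eta)/\eta>1$. The ratio
\[
\mu(m|\hat Y=1,\hat S=s)\big/\mu(m|\hat Y=0,\hat S=s)
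\]
equals $uw$ for $s=0$. For $s=1$ it equals $u/w$ or $1/(uw)$. Both are smaller than $uw$, a contradiction.

\textit{Step 3: compactness.} The law of $(\hat X,\hat S)$ and the quantities $I(\hat X;\hat Y|M,\hat S)$ and $H(\hat S|\hat Y,M)$ are averages over $m$ of functions of the conditional law given $M=m$. Together they determine $\Phi$ and $H(\hat S)$. By Carath\'eodory's theorem, we can preserve them while reweighting $M$ so that it takes at most six values. The resulting laws lie in a compact set on which $\Phi$ is continuous. By step 2, for each $\epsilon>0$ there is therefore a constant $\kappa_{\epsilon}$ with $H_{\mu}(\hat S)\le\epsilon+\kappa_{\epsilon}\Phi(\mu)$ for all $\mu$ under consideration. Averaging over $V$ gives $H(\hat S|V)\to0$, and so
\[
H(\bS|\bY_{1})\le nH(\hat S|V)=o(n).
\]

\textit{Step 4: passing to $\tilde\bY$.} We have
\begin{multline*}
D(P_{\bY_{1}|\bS}\|Q^{n}|P_{\bS})\\=n\,\mathbb{E}\,D\big(W(\cdot|\hat X,\hat S)\|Q(\cdot|\hat S)\big)-I(\bX_{1};\bY_{1}|\bS).
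\end{multline*}
The first term is $nC_{1}+o(n)$ by step 1. The mutual information is at least $I(M_{1};\bY_{1})-I(M_{1};\bS)\ge nC_{1}-o(n)$. So the divergence is $o(n)$, and lemma \ref{Lem:Couple} gives $H(\bS|\tilde\bY)=o(n)$. Finally, $I(\bS;\tilde\bY)\le\sum_{i}I(S_{i};\tilde Y_{i})$ and (\ref{Eqn:Letters}) give (\ref{Eqn:Upper}).
\end{IEEEproof}

\section{The entropy of the OR of two codewords}
\label{App:Conv}

Since $\bS$ is a function of $(\bA,\bB)$,
\begin{equation}
\label{Eqn:Split}
H(\bS)=I(\bB;\bS)+H(\bA|\bB)-H(\bA|\bB,\bS).
\end{equation}
Lemma \ref{Lem:Good} gives $H(\bA|\bB)\ge nC_{2}-o(n)$. We bound the other two terms in turn.

\begin{lemma}
\label{Lem:Info}
Under (\ref{Eqn:C1}), $I(\bB;\bS)\ge nI(X_{3};S)-o(n)$.
\end{lemma}

\begin{IEEEproof}
Let $\bE=\bA\wedge\bK$ thin the ones of $\bA$ to density $1-a_{2}$, and let $\bT=\bB\vee\bE$. Its single-letter counterpart is $T=X_{3}\vee(X_{2}\wedge K)$. By the chain rule,
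\begin{equation}
\label{Eqn:Genie}
I(\bB;\bS)\ge I(\bB;\bT)-I(\bB;\bT|\bS).
\end{equation}

Let $\tilde\bE$ be iid $\Ber(1-a_{2})$ and independent of $\bB$, and let $\tilde\bT=\bB\vee\tilde\bE$. Lemmas \ref{Lem:Couple} and \ref{Lem:Thin} give $I(\bB;\bT)=I(\bB;\tilde\bT)+o(n)$. Now $\neg\tilde\bT=\neg\bB\wedge\neg\tilde\bE$ is a thinning of the zeros of $\bB$ to density $(1-\tau_{3})a_{2}$. By (\ref{Eqn:C1}), this density is at most $1-b_{3}$. A second use of lemma \ref{Lem:Thin} gives $D(P_{\tilde\bT}\|P_{T}^{n})=o(n)$. With (\ref{Eqn:Letters}),
\[
H(\tilde\bT)=\sum_{i}\mathbb{E}\log\frac{1}{P_{T}(\tilde T_{i})}-o(n)=nH(T)+o(n).
\]
The channel from $\bB$ to $\tilde\bT$ is memoryless, so $H(\tilde\bT|\bB)=nH(T|X_{3})+o(n)$. Thus $I(\bB;\bT)=nI(X_{3};T)+o(n)$.

Next, $T_{i}=B_{i}\vee(S_{i}\wedge K_{i})$, so $\bT$ is the output of a memoryless channel with input $(\bB,\bS)$. Hence
\[
I(\bB;\bT|\bS)\le\sum_{i}I(B_{i};T_{i}|S_{i})=nI(X_{3};T|S)+o(n).
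\]
Substitute both estimates in (\ref{Eqn:Genie}) and use
\[
I(X_{3};T)-I(X_{3};T|S)=I(X_{3};S)-I(X_{3};S|T).
\]
The last term vanishes, because $T=0$ forces $X_{3}=0$ and $T=1$ forces $S=1$.
\end{IEEEproof}

\begin{lemma}
\label{Lem:Hidden}
Under (\ref{Eqn:C2}), $H(\bA|\bB,\bS)=o(n)$.
\end{lemma}

\begin{IEEEproof}
Let $\psi(e)=H(\bA|\tilde\bE,\bA\wedge\tilde\bE)$, where $\tilde\bE$ is iid $\Ber(e)$ and independent of $\bA$. Then $\psi(1)=0$. Differentiating in the retention probability of one letter at a time gives
\[
-\psi'(e)=\sum_{i}H\big(A_{i}\,\big|\,(\tilde E_{l},A_{l}\wedge\tilde E_{l})_{l\ne i}\big).
\]
The right side is non-negative and non-increasing in $e$. So $\psi$ is non-increasing and convex.

Let $\bE=\neg\bB\wedge\bK$ thin the zeros of $\bB$ to a density $e\le1-b_{3}$. Lemmas \ref{Lem:Couple} and \ref{Lem:Thin} give $H(\bA|\bE,\bA\wedge\bE)=\psi(e)+o(n)$. Conditioning also on $(\bB,\bK)$ lowers this entropy by at most $I(\bA;\bB,\bK|\bE)\le I(\bA;\bB)=o(n)$. Given $(\bB,\bK)$, the sequences $\bA\wedge\bE$ and $\bS\wedge\bK$ determine each other. Therefore
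\begin{equation}
\label{Eqn:Psi}
\psi(e)=H(\bA|\bB,\bK,\bS\wedge\bK)+o(n).
\end{equation}
Taking $e=e_{1}:=1-b_{3}$ yields
\begin{equation}
\label{Eqn:PsiUp}
H(\bA|\bB,\bS)\le\psi(e_{1})+o(n).
\end{equation}
If $b_{3}\le h_{b}(\delta_{2})$, lemmas \ref{Lem:Erasure} and \ref{Lem:Good} give $\psi(e_{1})\le H(\bA|\bY_{2})=o(n)$, and we are done.

Otherwise, (\ref{Eqn:C2}) says that $e_{0}:=(1-\xi)(1-\tau_{3})<e_{1}$. Take $\bK$ iid $\Ber(1-\xi)$. Lemmas \ref{Lem:Erasure} and \ref{Lem:Decode} give $H(\bS|\bK,\bS\wedge\bK)=o(n)$. By (\ref{Eqn:Psi}), then (\ref{Eqn:PsiUp}), then convexity,
\begin{align*}
\psi(e_{0})&\le H(\bA|\bB,\bS)+o(n)\le\psi(e_{1})+o(n)\\
&\le\frac{1-e_{1}}{1-e_{0}}\,\psi(e_{0})+o(n).
\end{align*}
The fraction is a constant less than $1$. Hence $\psi(e_{1})\le\psi(e_{0})=o(n)$, and (\ref{Eqn:PsiUp}) completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of proposition \ref{Prop:Conv}]
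Insert lemmas \ref{Lem:Info} and \ref{Lem:Hidden} in (\ref{Eqn:Split}) and compare with (\ref{Eqn:Upper}). This gives $C_{2}+I(X_{3};S)\le I(S;Y_{1})$. Equivalently,
\[
C_{2}+H(S|Y_{1})\le H(S|X_{3})=(1-\tau_{3})h_{b}(\tau_{2}).
\]
As $r_{2}=h_{b}(\tau_{2})-C_{2}$, this is the stated bound.
\end{IEEEproof}

\begin{IEEEproof}[Proof of proposition \ref{Prop:Sym}(ii)]
We have $\theta=I(S;Y_{1})-I(X_{3};\Sigma)$. If $\uC$ is achievable, the inequality just proved gives
\begin{align*}
C_{2}-\theta&\le H(X_{3}|S)-H(X_{3}|\Sigma)\\
&\le(2\tau-\tau^{2})-2\tau(1-\tau)=\tau^{2}.
\end{align*}
Here we used $H(X_{3}|S)\le P(S=1)$ and $H(X_{3}|\Sigma)=P(\Sigma=1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of proposition \ref{Prop:Iid}]
For sufficiency, use iid codebooks. Rx $1$ decodes the codewords of users $2$ and $3$ jointly, treating $X_{1}$ as noise, and then decodes its own. The three inequalities are the multiple access conditions for the first stage.

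For necessity, let $\bE=\neg\bA\wedge\bK$ thin the zeros of $\bA$ to density $1-b_{2}$. Then $\neg\bB\wedge\bE=\neg\bS\wedge\bK$ is computed from $\bS$ and independent randomness. By lemmas \ref{Lem:Couple} and \ref{Lem:Thin},
\[
H(\bB|\bS)\le H(\bB|\neg\bB\wedge\tilde\bE)+o(n),
\]
with $\tilde\bE$ iid $\Ber(1-b_{2})$ and independent of $\bB$.

A BSC$(\delta_{3})$ is a degraded version of the channel on the right. To see this, map output $0$ to $1$ with probability $1-\delta_{3}$, and map output $1$ to $1$ with the probability $t$ that solves $b_{2}(1-\delta_{3})+(1-b_{2})t=\delta_{3}$. The hypothesis on $b_{2}$ ensures $t\in[0,1]$. Thus $H(\bB|\bS)\le H(\bB|\bY_{3})+o(n)=o(n)$.

With lemmas \ref{Lem:Decode} and \ref{Lem:Hidden}, we obtain $H(\bA,\bB|\tilde\bY)=o(n)$. Hence
\[
nC_{2}-o(n)\le I(\bA;\tilde\bY|\bB)\le\sum_{i}I(A_{i};\tilde Y_{i}|B_{i}),
\]
and (\ref{Eqn:Letters}) gives the first inequality. The second follows in the same way. The third follows from (\ref{Eqn:Upper}), because $H(\bS)\ge H(\bA,\bB)-o(n)\ge n(C_{2}+C_{3})-o(n)$.
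\end{IEEEproof}

\end{document}
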